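\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smoothing with the Best Rectangle Window is Near Optimal Only for Near Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much accuracy a sliding window smoother loses when it is restricted to rectangle windows. For a signal of length $N$ in Gaussian noise, we divide the mean squared error of the best rectangle window by that of the best tapered window, and take the worst case over all signals and noise levels. For weighted least squares, we show that this ratio never exceeds $8/3$. For an arbitrary even convex loss, the ratio is bounded if the loss is smooth and strongly convex, and it diverges if the loss is not comparable to a quadratic. These conditions give an exact characterization among losses with monotone curvature. For the median filter, we prove that the ratio has the exact order $N^{2/3}$.
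\end{abstract}

\section{Introduction}

A common way to recover a signal from noisy samples is to replace each sample with a summary of its neighbors \cite{simonoff,wand}. The moving average does this with their mean. When the data contain outliers or edges, the moving median \cite{justusson,yin} and other local $M$-estimators \cite{huber,hardle} are often preferred. All of these smoothers create their output $x_n$ from the observations $\{y_n\}$ by minimizing
\begin{align}
\sum_k w_k\,\rho(y_{n+k}-x)\label{eq:fit}
\end{align}
over $x$, where $\rho$ is a loss and $\bw=\{w_k\}$ is a window. A rectangle window has equal weights, and its length is its only parameter. A tapered window may have any profile that decreases away from the center. It is natural to ask whether this additional freedom is ever needed.

Gokcesu and Gokcesu \cite{gokcesu} score a window by the minimum of \eqref{eq:fit}, summed over $n$. This score is concave in $\bw$, and tapered windows are mixtures of rectangles. They conclude that some rectangle is optimal for every data set and every loss. Their score measures the fit to the noisy observations, and their later work \cite{gokcesu2} treats another empirical criterion, for the weighted mean. The error with respect to the underlying signal is not concave in $\bw$, so their argument does not apply to it.

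What is known about this error is mostly asymptotic. For a fixed smooth signal, the rectangle loses about six percent against the optimal nonnegative kernel \cite{epanechnikov,wand}, and comparisons of the same kind hold for nearest neighbor weights \cite{samworth}. Arias-Castro and Donoho \cite{arias} show that the mean and median filters with rectangle windows have the same worst case rate over piecewise Lipschitz signals at a fixed noise level. On the other hand, Ko and Lee \cite{ko} show that additional center weight helps a median filter to preserve details and can improve its performance. None of these results bounds the gain from tapering uniformly over signals.

Comparisons that hold for every signal are available for some linear estimators. Principal component regression is within a factor $4$ of ridge regression \cite{dhillon}. The gain of model averaging over model selection is studied in \cite{peng,xu,gcui}, and for nested least squares models it is at most the sharp factor $2$ \cite[Proposition 2]{bcui}. These results rest on orthogonal projections. Moving averages are not projections, their frequency responses are not ordered, and the other smoothers in \eqref{eq:fit} are not linear.

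In this work, we compare rectangle and tapered windows in estimation error, for every signal, noise level and sample size. In contrast to the criterion of \cite{gokcesu}, the answer depends on the loss. The best rectangle is within a constant factor of every tapered window when the curvature of the loss is bounded above and below. No such factor exists for a loss that is not comparable to a quadratic. For the median filter, the factor is of order exactly $N^{2/3}$.

\section{Problem Description}\label{sec:problem}

Let $N=2K+1\geq3$. As in \cite{gokcesu}, indices are cyclic modulo $N$. We observe
\begin{align}
y_n=f_n+\varepsilon_n,
\end{align}
where $\bff\in\mathbb{R}^N$ is arbitrary and the $\varepsilon_n$ are independent $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$.

\begin{definition}
The set $\mathcal{W}$ of tapered windows consists of the probability vectors $\bw=\{w_k\}_{k=-K}^K$ with $w_k=w_{-k}$ and $w_0\geq w_1\geq\dots\geq w_K$. Such a window has a flat top if $w_0=w_1$. For $0\leq j\leq K$, the rectangle $\bv_j=\{v_{j,k}\}$ is uniform on $|k|\leq j$.
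\end{definition}

The flat top windows are the tapered rectangle windows of \cite{gokcesu}. As observed there, with $w_{K+1}=0$,
\begin{align}
\bw=\sum_{j=0}^Kp_j\bv_j,\qquad p_j=(2j+1)(w_j-w_{j+1})\geq0,\qquad\sum_jp_j=1.\label{eq:mix}
\end{align}

A loss is an even convex function $\rho:\mathbb{R}\to[0,\infty)$ with $\rho(0)=0$ that is not identically zero. Let $\psi$ be the average of its left and right derivatives, which is odd and nondecreasing. The output $x_n$ is the minimizer of \eqref{eq:fit}, and we take the smallest one if there are several. The risk at site $n$ and the total risk are
\begin{align}
r_n=\E(x_n-f_n)^2,\qquad R_\rho(\bw)=\sum_nr_n.
\end{align}

\begin{definition}
The price of rectangle windows is
\begin{align*}
\Lambda_N(\rho)=\sup_{\bff,\,\sigma}\ \sup_{\bw\in\mathcal{W}}\ \frac{\min_{0\leq j\leq K}R_\rho(\bv_j)}{R_\rho(\bw)}\geq1.
\end{align*}
\end{definition}

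Thus, both windows are tuned to the signal and the noise level. We relate the price to two condition numbers.

\begin{definition}\label{def:kappa}
Let $a$ and $b$ be the infimum and the supremum of $(\psi(t)-\psi(u))/(t-u)$ over $t\neq u$, and let $q(t)=\psi(t)/t$ for $t>0$. We define
\begin{align*}
\kappa=\frac ba,\qquad\kappa_0=\frac{\sup q}{\inf q},
\end{align*}
where a ratio is infinite if its numerator is infinite or its denominator is zero. The loss has monotone curvature if $\psi$ is concave or convex on $(0,\infty)$.
\end{definition}

\begin{remark}\label{rem:kappa}
We always have $\kappa_0\leq\kappa$. If $\kappa_0<\infty$, then $\rho(t)/t^2$ is bounded away from zero and infinity. Under monotone curvature, $\kappa_0=\kappa$. Indeed, both are infinite if $\psi(0+)>0$, and otherwise the extreme slopes of $\psi$ are the limits of $q$ at $0$ and $\infty$. The losses $|t|^p$ with $p\geq1$, $\log\cosh t$, and the Huber and pseudo-Huber losses all have monotone curvature.
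\end{remark}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $(\nabla_k\bz)_n=z_{n+k}-z_n$. In Theorems \ref{thm:mean}--\ref{thm:median}, we prove that
\begin{gather*}
\frac{2N}{N+1}\leq\Lambda_N(t^2)\leq\frac83,\\
c\,\kappa_0^{1/14}\leq\liminf_{N\to\infty}\Lambda_N(\rho)\leq\sup_N\Lambda_N(\rho)\leq8\kappa^4\quad\text{for every loss }\rho,\\
cN^{2/3}\leq\Lambda_N(|t|)\leq CN^{2/3}.
\end{gather*}

\section{Basic Properties of the Smoother}

We begin with some elementary facts that hold for every loss. Let the score at site $n$ be
\begin{align}
S_n(x)=\sum_kw_k\psi(y_{n+k}-x).
\end{align}

\begin{proposition}\label{thm:basic}
The output has the following properties.
\begin{itemize}
\item[(i)] It is nondecreasing in each sample, and adding a constant to all samples adds that constant to $x_n$. Hence, changing each sample of positive weight by at most $d$ changes $x_n$ by at most $d$.
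\item[(ii)] If $S_n(x)<0$, then $x_n\leq x$. If $S_n(x)>0$, then $x_n\geq x$.
\item[(iii)] If $\bw$ has $L$ nonzero weights, then $r_n\geq\sigma^2/L$.
\item[(iv)] Let $\bw$ be a rectangle. If a bijection $\pi$ from the sites of the window at $n$ to those of the window at $n'$ satisfies $f_{\pi(i)}\geq f_i-d$ for all $i$, then $\E x_{n'}\geq\E x_n-d$.
\item[(v)] If $\Prob(|x_n-f_n|>d)\leq\beta<1/2$, then
\begin{align*}
r_n\leq\E\min\{(x_n-f_n)^2,d^2\}+(d+2\sigma)^2\sqrt\beta.
\end{align*}
\end{itemize}
\begin{proof}
The output is the least $x$ with $\sum_kw_k\rho'_-(y_{n+k}-x)\leq0$, where $\rho'_-$ is the left derivative. This gives (i). Since $-S_n(x)$ is a subgradient of \eqref{eq:fit}, we get (ii).

For (iii), let $\bar\varepsilon$ be the average of the $L$ noise variables in the window. By (i), $x_n-\bar\varepsilon$ is a function of the residuals $\varepsilon_i-\bar\varepsilon$, which are independent of $\bar\varepsilon$. Hence, $\Var x_n\geq\sigma^2/L$.

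The output of a rectangle is a symmetric function of its samples, and the noise is i.i.d. Thus, (iv) follows from (i).

By (i), $x_n$ is a $1$-Lipschitz function of the noise. Gaussian concentration \cite{blm} gives $\Prob(|x_n-M|>u)\leq2e^{-u^2/(2\sigma^2)}$ for a median $M$ of $x_n$, so $\E(x_n-M)^4\leq16\sigma^4$. Under the assumption of (v), $|M-f_n|\leq d$, and therefore $\E(x_n-f_n)^4\leq(d+2\sigma)^4$. The Cauchy--Schwarz inequality on the event $|x_n-f_n|>d$ gives (v).
\end{proof}
\end{proposition}

\section{Solution for the Mean Filter}

Let $R_2$ be the risk for $\rho(t)=t^2$. Let $W$ and $V_j$ be the convolutions with $\bw$ and $\bv_j$. Then,
\begin{align}
R_2(\bw)=\|\bff-W\bff\|^2+N\sigma^2\|\bw\|^2.\label{eq:R2}
\end{align}
The frequency response of $I-V_j$ is
\begin{align}
e_j(\theta)=\sum_kv_{j,k}(1-\cos k\theta)=1-D_j(\theta),\qquad D_j(\theta)=\frac{\sin((2j+1)\theta/2)}{(2j+1)\sin(\theta/2)}.
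\end{align}
Because of the side lobes, $e_j$ is not monotone in $j$. The next lemma bounds the defect.

\begin{lemma}\label{thm:dirichlet}
For all $\theta$ and $0\leq i\leq j$, we have
\begin{align*}
e_j(\theta)\geq\tfrac35e_i(\theta)\geq0,\qquad\sum_kv_{j,k}(1-\cos k\theta)^2\leq3e_j(\theta)^2.
\end{align*}
\begin{proof}
We may assume $0<\theta\leq\pi$ and $j\geq1$. Let $L=2j+1$. For the second claim, it suffices to show that $\max_{|k|\leq j}(1-\cos k\theta)\leq3e_j$.

Suppose $L\theta\leq2\pi$. Since $\sin u/u$ decreases on $(0,\pi]$, we have $e_i\leq e_j\leq1$. The maximum above is attained at $k=j$. Concavity of the sine on $[0,\pi/2]$ gives $1-\cos k\theta\geq(k/j)^2(1-\cos j\theta)$. The average of $(k/j)^2$ is $(j+1)/(3j)$, so both claims hold.

Suppose $L\theta>2\pi$. We show that $-1/3\leq D_j\leq1/5$. For $L=3$, we have $D_j=(1+2\cos\theta)/3\in[-1/3,0]$. For $L=5$, we have $D_j=(4\cos^2\theta+2\cos\theta-1)/5\in[-1/4,1/5]$, since $\cos\theta<1/2$. For $L\geq7$,
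\begin{align*}
|D_j|\leq\frac1{L\sin(\pi/L)}\leq\frac1{7\sin(\pi/7)}<\frac13.
\end{align*}
Moreover, $D_j>0$ requires $L\theta>4\pi$, in which case $D_j\leq1/(7\sin(2\pi/7))<1/5$.

The two cases show that $e_i\leq4/3$ for every $i$ and $\theta$. In the second case, $e_j\geq4/5$, which implies both claims.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:mean}
For every $\bff$, $\sigma$ and $\bw\in\mathcal{W}$, some $j$ with $p_j>0$ in \eqref{eq:mix} satisfies $R_2(\bv_j)\leq\frac83R_2(\bw)$. Moreover, $\Lambda_N(t^2)\geq2N/(N+1)$.
\begin{proof}
Let $B_j=\|\bff-V_j\bff\|^2$ and $U_j=N\sigma^2/(2j+1)$, so that $R_2(\bv_j)=B_j+U_j$. For $i\leq j$, Parseval's identity and Lemma \ref{thm:dirichlet} give $\langle\bff-V_i\bff,\bff-V_j\bff\rangle\geq\frac35B_i$. Also, $N\sigma^2\langle\bv_i,\bv_j\rangle=U_j$. Hence,
\begin{align}
R_2(\bw)\geq\sum_{i,j}p_ip_j\left(\tfrac35B_{\min(i,j)}+U_{\max(i,j)}\right).
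\end{align}
Let $j(\tau)$ be the quantile function of $\{p_j\}$. The minimum and the maximum of two independent uniform variables on $[0,1]$ have densities $2(1-\tau)$ and $2\tau$. Therefore,
\begin{align}
R_2(\bw)\geq\int_0^1\left(\tfrac65(1-\tau)B_{j(\tau)}+2\tau U_{j(\tau)}\right)d\tau\geq\int_0^1\min\left\{\tfrac65(1-\tau),2\tau\right\}R_2(\bv_{j(\tau)})\,d\tau.
\end{align}
The minimum integrates to $3/8$, which proves the first claim.

For the second, let $\sigma=1$, $f_0=\sqrt N$, and $f_n=0$ elsewhere. Then, $R_2(\bw)=N(1-2w_0+2\|\bw\|^2)$. This equals $N$ for every rectangle and $(N+1)/2$ for $\bw=(\bv_0+\bv_K)/2$.
\end{proof}
\end{theorem}

\section{Extension to Losses with Bounded Curvature}

For other losses, the bias is a nonlinear function of the signal and has no frequency response. We compare it with the linear bias by testing against shifts of the signal. This is a discrete form of the difference quotient method of elliptic regularity \cite{nirenberg}.

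\begin{lemma}\label{thm:elliptic}
Let $\varphi$ be odd with all difference quotients in $[a,b]$, where $0<a\leq b<\infty$. Let $(A\bff)_n=\sum_kw_k\varphi(f_n-f_{n+k})$. For every $\bw\in\mathcal{W}$,
\begin{align*}
\|A\bff\|\geq a\|\bff-W\bff\|.
\end{align*}
If $\bw$ is a rectangle, we also have $\|A\bff\|^2\leq3b^2\|\bff-W\bff\|^2$.
\begin{proof}
Since $\bw$ is symmetric and $\varphi$ is odd, every $\bz$ satisfies
\begin{align}
\langle A\bff,\bz\rangle=\frac12\sum_{n,k}w_k\,\varphi(f_{n+k}-f_n)(z_{n+k}-z_n).\label{eq:parts}
\end{align}
Hence, $\langle A(\bff+\bz)-A\bff,\bz\rangle\geq a\langle(I-W)\bz,\bz\rangle$. We take $\bz=\nabla_k\bff$. Since $A$ and $W$ commute with shifts,
\begin{align}
\langle\nabla_kA\bff,\nabla_k\bff\rangle\geq a\langle\nabla_k(I-W)\bff,\nabla_k\bff\rangle.
\end{align}
We multiply by $w_k/2$, sum over $k$, and use $\frac12\sum_kw_k\nabla_k^T\nabla_k=I-W$. This yields $\langle A\bff,(I-W)\bff\rangle\geq a\|(I-W)\bff\|^2$. The first claim follows from the Cauchy--Schwarz inequality.

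Pairing $k$ with $-k$ gives
\begin{align}
|(A\bff)_n|\leq b\sum_kw_k\left|f_n-\frac{f_{n+k}+f_{n-k}}2\right|.
\end{align}
The expression inside the absolute value has frequency response $1-\cos k\theta$. Jensen's inequality, Parseval's identity and Lemma \ref{thm:dirichlet} give the second claim.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every loss and every $N$, we have $\Lambda_N(\rho)\leq8\kappa^4$.
\begin{proof}
Assume $\kappa<\infty$. Since $S_n(x_n)=0$, we have $a|x_n-f_n|\leq|S_n(f_n)|\leq b|x_n-f_n|$. The function $\varphi(t)=\E\psi(t+\varepsilon_0)$ is odd with difference quotients in $[a,b]$, and $\E S_n(f_n)=-(A\bff)_n$. Moreover,
\begin{align*}
\Var\psi(t+\varepsilon_0)=\tfrac12\E(\psi(t+\varepsilon_0)-\psi(t+\varepsilon_1))^2\in[a^2\sigma^2,b^2\sigma^2].
\end{align*}
Thus,
\begin{align}
\frac{\|A\bff\|^2+a^2N\sigma^2\|\bw\|^2}{b^2}\leq R_\rho(\bw)\leq\frac{\|A\bff\|^2+b^2N\sigma^2\|\bw\|^2}{a^2}.
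\end{align}
By Lemma \ref{thm:elliptic} and \eqref{eq:R2}, we have $R_2(\bw)\leq\kappa^2R_\rho(\bw)$ for every tapered window and $R_\rho(\bv_j)\leq3\kappa^2R_2(\bv_j)$ for every rectangle. The claim follows from Theorem \ref{thm:mean}.
\end{proof}
\end{theorem}

\begin{remark}
This proof applies to any i.i.d.\ symmetric noise with finite variance. The rectangle it produces has $p_j>0$, so its length is at least $3$ when $\bw$ has a flat top.
\end{remark}

\section{Designing Windows that Outperform All Rectangles}

We now prove a converse. When $\kappa_0$ is large, a mixture of a short and a long rectangle adapts to the signal. The short one dominates the score where the signal has fine detail, and the long one dominates where it does not.

We use two patterns on the integers. For an integer $\ell\geq4$, a texture is a sequence
\begin{align}
g_n=sn+t\dist(n,2\ell\mathbb{Z}),\qquad t>0,\quad0\leq s\leq t/\ell.\label{eq:texture}
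\end{align}
A ramp is a sequence $s'n$ with $s'>0$. We first show that no rectangle can handle both patterns, whatever the loss.

\begin{lemma}\label{thm:glue}
Let $0<\sigma\leq t$. Suppose a finitely supported tapered window $\bw$ has risk at most $C_1t^2$ at every site of the texture \eqref{eq:texture}, and at most $C_1\sigma^2/\ell^3$ at every site of some ramp. Then,
\begin{align*}
\liminf_{N\to\infty}\Lambda_N(\rho)\geq\frac\ell{32C_1}.
\end{align*}
\begin{proof}
All parameters except $N$ are fixed. Let $\alpha=\sigma^2/(\ell^3t^2)\leq1/64$ and $K'=\lceil(1-\alpha)K\rceil$. We define
\begin{align}
f_n=\begin{cases}-s'|n|,&|n|\leq K',\\-s'K'+g_{-|n|}-g_{-K'},&K'<|n|\leq K.\end{cases}
\end{align}
At all but $O(1)$ sites, $\bw$ sees a single pattern, up to reflection and an additive constant. The other sites have risk $O(1)$ by Proposition \ref{thm:basic}(i), since $\bff$ has bounded increments. Hence,
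\begin{align}
R_\rho(\bw)\leq2C_1N\sigma^2/\ell^3+O(1).
\end{align}
It remains to show that $R_\rho(\bv_j)\geq(1-o(1))N\sigma^2/(16\ell^2)$ uniformly in $L=2j+1$. For $L<4\ell^2$, this follows from Proposition \ref{thm:basic}(iii).

Let $4\ell^2\leq L\leq N^{2/3}$. Consider a crest $n\equiv\ell\pmod{2\ell}$ of the texture and the next trough $n+\ell$. The window at $n+\ell$ is obtained from the window at $n$ by moving its first block of $\ell$ sites to the right by $L$. Since $L\geq4\ell^2$, we can write $L$ as a sum of terms equal to $2\ell$ or $2\ell+1$. Translating the first block by the partial sums gives a chain of disjoint blocks. Let $\pi$ move each block of the chain to the next one and fix the remaining sites. Then, $g_{\pi(i)}\geq g_i-t$, so $\E x_{n+\ell}\geq\E x_n-t$ by Proposition \ref{thm:basic}(iv). However, $g_{n+\ell}\leq g_n-(\ell-1)t$. The two biases thus differ by at least $\ell t/2$, and
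\begin{align}
r_n+r_{n+\ell}\geq\ell^2t^2/8.
\end{align}
There are $\alpha N/(2\ell)-O(N^{2/3})$ such pairs whose windows lie within one of the two textured arcs of $\bff$. Their sum gives the bound.

Let $L>N^{2/3}$. For large $N$, we have $f_n\leq-s'|n|/2$ for all $|n|\leq K$. We list the sites of the window at $0$ as $0,1,-1,2,-2,\dots$. Their signal values are bounded termwise by $-s'i/4$, where $i=0,\dots,2j$. This progression is symmetric about $-s'j/4$. After noise is added to it, the means of the smallest and the largest minimizer are symmetric about the same point. By monotonicity, $\E x_0\leq-s'j/4$. Hence, $r_0\geq(s'j)^2/16$, which grows faster than $N$.
\end{proof}
\end{lemma}

Let $Q=\limsup_{t\downarrow0}q(t)\in[0,\infty]$. We construct the window in two cases, according to whether $q$ is somewhere much smaller or much larger than $Q$. In both cases, $\ell$ exceeds a large absolute constant and $\delta=\ell^{-2}$. For an odd function $\varphi$ and integers $0\leq j\leq m$, we will use the cancellation
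\begin{align}
\sum_{k=-m}^m\varphi(s(k\pm j))=\pm\sum_{i=m-j+1}^{m+j}\varphi(si).\label{eq:cancel}
\end{align}
Each upper bound on an output below comes from the sign of the score. The matching lower bound follows by reversing the signs.

\begin{lemma}\label{thm:soft}
If $Q>\ell^7q(T)$ for some $T>0$, then a flat top window satisfies the assumptions of Lemma \ref{thm:glue} with an absolute constant $C_1$.
\begin{proof}
We choose $t\leq T/(2\ell)$ with $q(t)>\ell^7q(T)$. Let $\lambda=\ell^{-5}$. We choose $m\geq\lambda^{-2}$ so large that $s=T/(2m)\leq t/\ell$, and set
\begin{align}
\bw=\lambda\bv_1+(1-\lambda)\bv_m.
\end{align}

\emph{The texture.} Consider the noiseless score at $x=g_n+3t$. We have $g_{n+k}-x\leq-t$ for $|k|\leq1$. For all $k$, we have $g_{n+k}-x\leq s(k+j)$, where $j=\lfloor\ell t/s\rfloor\leq m$. By \eqref{eq:cancel}, the score is at most
\begin{align}
-\lambda\psi(t)+\frac jm\psi(T)\leq-\lambda\psi(t)+2\ell t\,q(T)\leq(2\ell^{-6}-\ell^{-5})\psi(t)<0.
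\end{align}
Thus, the noiseless error is at most $3t$. By Proposition \ref{thm:basic}(i), the risk is at most $16t^2$ for all small $\sigma$.

\emph{The ramp.} There exist $t_0>0$ and arbitrarily small $\sigma$ such that $q(\sigma)>0$ and $q(u)\leq2q(\sigma)$ on $[\sigma,t_0]$. For $Q<\infty$, this follows from the definition of $Q>0$. For $Q=\infty$, we take $t_0=1$ and near maximizers of $q$ on $[\tau,1]$ as $\tau\downarrow0$.

Let $\tilde\psi$ be $\psi$ with its argument clipped to $[-t_0,t_0]$. For such $\sigma$, we have $|\tilde\psi(u)|\leq2\psi(\sigma)\max\{1,|u|/\sigma\}$. The sum $Z=\sum_kw_k\tilde\psi(\varepsilon_k-\delta\sigma)$ satisfies
\begin{align}
\E Z&=-\int_0^\infty\tilde\psi(\sigma u)\left(\Phi'(u-\delta)-\Phi'(u+\delta)\right)du\leq-c\delta\psi(\sigma),\\
\Var Z&\leq C\psi(\sigma)^2\|\bw\|^2\leq C\lambda^2\psi(\sigma)^2,
\end{align}
where the first bound keeps only $u\geq1$. By Chebyshev's inequality, $\Prob(Z\geq0)\leq C\lambda^2/\delta^2=C\ell^{-6}$. Since $m$ is fixed, the probability that clipping changes any term vanishes with $\sigma$. Hence, on the zero signal, $\Prob(|x_n|>\delta\sigma)\leq C\ell^{-6}$ for a small enough choice of $\sigma$. Proposition \ref{thm:basic}(v) gives $r_n\leq C\sigma^2/\ell^3$. By Proposition \ref{thm:basic}(i), a bound of the same form holds on the ramp of slope $s'=\delta\sigma/m$.
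\end{proof}
\end{lemma}

\begin{lemma}\label{thm:stiff}
If $q(T)>\ell^7Q$ for some $T>0$, then a flat top window satisfies the assumptions of Lemma \ref{thm:glue} with an absolute constant $C_1$.
\begin{proof}
If $Q=0$, we choose any $t$ with $\psi(t)>0$. If $Q>0$, we choose a small $t$ with $q(t)\geq3Q/4$ and $q(\ell t)\leq3Q/2$. Let $\eta=\psi(t)/(3\psi(\ell t))\in(0,1/3]$. When $Q>0$, we have $\eta\geq1/(6\ell)$. In both cases, $Q<6\ell^{-6}\eta\,q(T)$. Hence, for all small $\sigma$,
\begin{align}
\psi(\ell\sigma)\leq6\ell^{-5}\eta\sigma q(T).\label{eq:near}
\end{align}
We let $\sigma\downarrow0$ and set
\begin{align}
m=\lceil\sigma^{-3}\rceil,\qquad\bw=(1-\eta)\bv_1+\eta\bv_m.
\end{align}

\emph{The texture.} We take $s=0$. The noiseless score at $g_n+2t$ is at most $-(1-\eta)\psi(t)+\eta\psi(\ell t)<0$, so the noiseless error is at most $2t$. Since $\E\max_{|k|\leq m}\varepsilon_k^2\leq C\sigma^2\log(2m+1)\to0$, the risk is at most $16t^2$ for small $\sigma$.

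\emph{The ramp.} We take $s'=3T/m$ and $j=\lfloor\delta\sigma/s'\rfloor$. For small $\sigma$, we have $j\geq1$ and $\delta\sigma/2\leq js'\leq\delta\sigma\leq T$. Consider the score at site $0$ and $x=js'$. With probability at least $1-C\ell^{-6}$, the three central noise variables are at most $\ell\sigma$. On this event, the part of the score that comes from $\bv_1$ is at most $\psi(\ell\sigma)$.

Let $\tilde\varepsilon_k$ be $\varepsilon_k$ clipped to $[-T,T]$. With probability tending to one, the part that comes from $\bv_m$ equals $\eta Z$, where
\begin{align}
Z=\frac1{2m+1}\sum_{k=-m}^m\psi(s'(k-j)+\tilde\varepsilon_k).
\end{align}
The function $\varphi(u)=\E\psi(u+\tilde\varepsilon_0)$ is odd, and $\varphi(u)\geq\psi(T)$ for $u\geq2T$. Since $s'(m-j)\geq2T$, \eqref{eq:cancel} gives
\begin{align}
\E Z\leq-\frac{2j}{2m+1}\psi(T)\leq-\frac{\delta\sigma q(T)}9.
\end{align}
Also, $\Var Z\leq\psi(5T)^2/m=o(\sigma^2)$. Thus, $Z\leq-\delta\sigma q(T)/10$ with probability tending to one. On these events, \eqref{eq:near} bounds the score by $\eta\sigma q(T)(6\ell^{-5}-\ell^{-2}/10)<0$. Hence, $\Prob(|x_0|>\delta\sigma)\leq C\ell^{-6}$ for small $\sigma$. Proposition \ref{thm:basic}(v) gives $r_0\leq C\sigma^2/\ell^3$, and all sites of a ramp have the same risk.
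\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every loss, $\liminf_{N\to\infty}\Lambda_N(\rho)\geq c\,\kappa_0^{1/14}$. In particular, $\Lambda_N(\rho)\to\infty$ unless $\rho(t)/t^2$ is bounded away from zero and infinity.
\begin{proof}
If $\kappa_0>\ell^{14}$, the assumption of Lemma \ref{thm:soft} or of Lemma \ref{thm:stiff} holds, since otherwise $\sup q\leq\ell^7Q\leq\ell^{14}\inf q$. By Lemma \ref{thm:glue}, $\liminf\Lambda_N(\rho)\geq c\ell$ for every such integer $\ell$ above an absolute constant. The remaining values of $\kappa_0$ are covered by $\Lambda_N\geq1$.
\end{proof}
\end{theorem}

\begin{corollary}\label{thm:iff}
For a loss with monotone curvature, $\sup_N\Lambda_N(\rho)<\infty$ if and only if $\rho$ is strongly convex and has a Lipschitz derivative. Among the losses $|t|^p$ with $p\geq1$, this happens only for $p=2$.
\begin{proof}
We combine Theorems \ref{thm:upper} and \ref{thm:lower} with Remark \ref{rem:kappa}.
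\end{proof}
\end{corollary}

\section{The Exact Order for the Median Filter}

In this section, $\rho(t)=|t|$. By scaling, we may take $\sigma=1$. For each fixed $x$, almost surely, $x_n>x$ if and only if $S_n(x)>0$. With $\gamma=2\Phi-1$, the expected score is
\begin{align}
\mu_n(x)=\E S_n(x)=\sum_kw_k\gamma(f_{n+k}-x),
\end{align}
which is strictly decreasing and $1$-Lipschitz.

For the lower bound, we use a signal with a small detail inside a tall edge. Every long rectangle erases the detail, while some extra weight near the center preserves it, as in \cite{ko}. A plain step would bias the median over a whole window length \cite{arias}. We avoid this by approaching the edge along a cube root.

\begin{lemma}\label{thm:medlow}
For all large $N$, there are a signal and a flat top window $\bw$ such that $R_\rho(\bw)\leq CN^{1/3}$, while $R_\rho(\bv_j)\geq N/5$ for every $j$.
\begin{proof}
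Let $F(u)=(u(1-2u/N))^{1/3}$ on $[0,N/2]$. We define
\begin{align}
f_0=0,\qquad f_1=f_2=-N,\qquad f_n=2N+F(n)\ \ (3\leq n\leq K),\qquad f_{-n}=-f_n.
\end{align}
Let $m=\lceil N^{2/3}\rceil$. Let $\bw$ be proportional to the weights $\omega_k=7$ for $|k|\leq1$, $\omega_k=1$ for $2\leq|k|\leq m$, and $\omega_k=0$ otherwise.

\emph{The rectangles.} For $j\leq2$, we use Proposition \ref{thm:basic}(iii). For $3\leq j<K$, the window at $1$ is obtained from the window at $-1$ by replacing two negative signal values with two positive ones. For $j=K$, the two windows coincide. By Proposition \ref{thm:basic}(iv), $\E x_1\geq\E x_{-1}$. Since $f_{-1}-f_1=2N$, we get $r_{-1}+r_1\geq2N^2$.

\emph{The window $\bw$ near the edges.} The total weight $\sum_k\omega_k$ is odd, so the median is unique. By symmetry, it suffices to consider $0\leq n\leq K$. Let $d(u)=\min\{u,N/2-u\}$ and $d=d(n)$. Let $d_0\geq8$ be a large absolute constant, and suppose $d<d_0$.

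We claim that the noiseless output is $f_n$. For $n=0$, this holds because $\bff$ is odd. For $n\geq3$, all values on one side of the window exceed $f_n$, and all values on the other side are below it. For $n=1$ and $n=2$, the weight above $f_n$ exceeds the weight below it by $11$ and $13$, respectively, while the weight at $f_n$ is $14$. This proves the claim. By Proposition \ref{thm:basic}(i), these boundedly many sites contribute at most $C\log N$.

\emph{The window $\bw$ away from the edges.} Let $d\geq d_0$, $h=d^{2/3}$ and $a_k=f_{n+k}-f_n$. Differentiation gives $|F'(u)|\leq Cd(u)^{-2/3}$ and $|F''(u)|\leq Cd(u)^{-5/3}$. It also gives $|F'(u)|\geq d(u)^{-2/3}/15$ when $d(u)\leq N/5$. Hence,
\begin{align}
|a_k|\leq C|k|/h,\qquad|a_k+a_{-k}|\leq Ck^2d^{-5/3}\qquad(|k|\leq d/2).\label{eq:taylor}
\end{align}
We show that
\begin{align}
\sum_{|k|\leq m}e^{-|a_k|}\leq Ch,\qquad\sum_{k=1}^m|\gamma(a_k)+\gamma(a_{-k})|\leq C\sqrt h.\label{eq:sums}
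\end{align}
If $d>N/10$, then $m\leq Ch$ and $m\leq d/2$. Both bounds follow from \eqref{eq:taylor} and $h^3d^{-5/3}=\sqrt h$.

If $d\leq N/10$, then $a_k$ and $a_{-k}$ have opposite signs for $1\leq k\leq m$, and both have absolute value at least $ck/(d+k)^{2/3}$. This quantity is at least $ck/h$ for $k\leq d/2$ and at least $ck^{1/3}$ for $k>d/2$. The first bound follows. For numbers $u,u'$ of opposite signs,
\begin{align*}
|\gamma(u)+\gamma(u')|\leq C\min\{1,|u+u'|\}\,e^{-\min\{|u|,|u'|\}}.
\end{align*}
Thus, the second sum is at most $Cd^{-5/3}\sum_{k\geq1}k^2e^{-ck/h}+C\sum_{k\geq1}e^{-ck^{1/3}}\leq C\sqrt h$.

Now let $Z(x)=\sum_k\omega_k\sgn(a_k+\varepsilon_{n+k}-x)$ for $|x|\leq1$. By \eqref{eq:sums}, $|\E Z(0)|\leq C\sqrt h$ and $\Var Z(x)\leq Ch$. Since $h\leq\min\{d/2,m\}$, the terms with $|k|\leq h$ have $|a_k|\leq C$. Therefore, $\frac d{dx}\E Z(x)\leq-ch$. The terms are independent and bounded, so Bernstein's inequality \cite{blm} gives
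\begin{align}
\Prob(|x_n-f_n|>x)\leq2e^{-chx^2},\qquad C/\sqrt h\leq x\leq1.
\end{align}
For large $d_0$, Proposition \ref{thm:basic}(v) yields $r_n\leq C/h=Cd^{-2/3}$. The sum of these bounds over $n$ is at most $CN^{1/3}$.
\end{proof}
\end{lemma}

For the upper bound, we show that the risk $N^{1/3}$ is a threshold. Below it, the signal must have small increments, which rules out tall edges. We start with two pointwise estimates. Let
\begin{align}
\mathcal{A}_n=\{k:|k|\leq K,\ |f_{n+k}-f_n|\leq1\},\qquad\nu(x)=\sum_{i=1}^Ne^{-|f_i-x|}.
\end{align}

\begin{lemma}\label{thm:point}
For every signal, every $\bw\in\mathcal{W}$ and every $n$,
\begin{align*}
\mu_n(f_n)^2+\sum_{k\in\mathcal{A}_n}w_k^2\leq Cr_n,\qquad\frac1{\nu(f_n)}\leq Cr_n.
\end{align*}
\begin{proof}
Let $S=S_n(f_n)$ and $s^2=\E S^2$. The variance of $S$ is $V=\sum_kw_k^2(1-\gamma(f_{n+k}-f_n)^2)$. Hence, $V\geq w_0^2$ and $V\geq c\sum_{k\in\mathcal{A}_n}w_k^2$. The centered terms of $S$ are bounded by $2w_0$, so $\E(S-\E S)^4\leq3V^2+4w_0^2V\leq7V^2$. Thus, $\E S^4\leq Cs^4$. The Paley--Zygmund inequality gives $\Prob(|S|\geq s/2)\geq c_0$ for an absolute $c_0>0$.

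On the event $|x_n-f_n|<d$, the score changes sign between $f_n-d$ and $f_n+d$. There, $|S|$ is at most $S_n(f_n-d)-S_n(f_n+d)$, which is a nonnegative variable with mean at most $2d$. By Markov's inequality,
\begin{align}
c_0\leq\frac{r_n}{d^2}+\frac{4d}s.
\end{align}
Taking $d=c_0s/8$ gives $r_n\geq cs^2=c(\mu_n(f_n)^2+V)$, which is the first claim.

The event $x_n>x$ is a fixed Boolean function of the independent indicators of $y_i>x$. The Fisher information of these indicators about $x$ is
\begin{align}
\sum_i\frac{\Phi'(f_i-x)^2}{\Phi(f_i-x)(1-\Phi(f_i-x))}\leq C\nu(x).
\end{align}
Differentiating their joint law and applying the Cauchy--Schwarz inequality gives $|\frac d{dx}\Prob(x_n>x)|\leq C\sqrt{\nu(x)}$. For $|x-f_n|\leq1$, we have $\nu(x)\leq e\,\nu(f_n)$. Since $\nu(f_n)\geq1$, it follows that $\Prob(|x_n-f_n|\leq c/\sqrt{\nu(f_n)})\leq1/2$ for a small $c$. This proves the second claim.
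\end{proof}
\end{lemma}

\begin{lemma}\label{thm:rigid}
There is an absolute $c_1>0$ such that, if $\bw\in\mathcal{W}$ has risk $R=R_\rho(\bw)\leq c_1N^{1/3}$, then
\begin{align*}
\sum_n(f_{n+1}-f_n)^2\leq CR.
\end{align*}
\begin{proof}
Let $\vartheta=(R^3/N)^{1/4}$, which is small when $c_1$ is small. Let $G:\mathbb{R}\to[0,1]$ be nondecreasing. The identity \eqref{eq:parts} holds for any odd function. With Lemma \ref{thm:point}, it gives
\begin{align}
\sum_{n,k}w_k\gamma(f_{n+k}-f_n)\left(G(f_{n+k})-G(f_n)\right)=-2\sum_n\mu_n(f_n)G(f_n)\leq C\sqrt{NR}.\label{eq:flux}
\end{align}
Every term on the left is nonnegative. We use two choices of $G$.

\emph{Step 1: the window is spread out.} Let $G(x)=\frac1{2N}\int_{-\infty}^x\nu$. Since $\nu(x)\geq e^{-|x-f_n|}\nu(f_n)$, every $k\notin\mathcal{A}_n$ satisfies $|G(f_{n+k})-G(f_n)|\geq\nu(f_n)/(4N)$. With $\beta_n=\sum_{k\notin\mathcal{A}_n}w_k$, \eqref{eq:flux} gives
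\begin{align}
\frac1N\sum_n\beta_n\nu(f_n)\leq C\sqrt{NR}.
\end{align}
By Markov's inequality, some site $n$ has both $r_n\leq3R/N$ and $\beta_n\nu(f_n)\leq C\sqrt{NR}$. At this site, Lemma \ref{thm:point} gives $\beta_n\leq Cr_n\sqrt{NR}\leq C\vartheta^2$ and $\sum_{k\in\mathcal{A}_n}w_k^2\leq CR/N$. Hence, every set $\mathcal{B}$ of offsets satisfies
\begin{align}
\sum_{k\in\mathcal{B}}w_k\leq C\vartheta^2+C\sqrt{|\mathcal{B}|R/N}.\label{eq:spread}
\end{align}
Since $R\geq1$ by Proposition \ref{thm:basic}(iii), we have $R/N\leq\vartheta^4$. In particular, $w_0\leq C\vartheta^2$.

\emph{Step 2: every window is concentrated near one signal value.} Let $m$ be the least integer with $\sum_{|k|\leq m}w_k\geq0.9$. Then, $m\geq1$ and $\sum_{j\geq m}p_j\geq\sum_{|k|\geq m}w_k\geq0.1$. For every $\bz$, Lemma \ref{thm:dirichlet} and Parseval's identity give the first inequality in
\begin{align}
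\sum_kw_k\|\nabla_k\bz\|^2\geq\frac3{50}\sum_kv_{m,k}\|\nabla_k\bz\|^2\geq\frac cm\sum_{k=1}^{2m}\|\nabla_k\bz\|^2.\label{eq:poincare}
\end{align}
The second follows from $\|\nabla_k\bz\|\leq\|\nabla_{\lfloor k/2\rfloor}\bz\|+\|\nabla_{\lceil k/2\rceil}\bz\|$.

Fix any site $n$, and let $M_n$ be the median of $f_{n-m},\dots,f_{n+m}$. Let $G(x)$ be $x-M_n$ clipped to $[0,1]$, and let $z_i=G(f_i)$. Since $|\gamma(u)|\geq\gamma(1)\min\{1,|u|\}$, \eqref{eq:flux} bounds the left side of \eqref{eq:poincare} by $C\sqrt{NR}$. At least $m+1$ of these $2m+1$ sites have $z_i=0$. If $J$ of them have $z_i=1$, the right side of \eqref{eq:poincare} is at least $cJ$. Hence, at most $C\sqrt{NR}$ of these sites have $f_i\geq M_n+1$. The same bound holds for $f_i\leq M_n-1$. By \eqref{eq:spread}, the corresponding offsets have total weight at most $C\vartheta$. For small $\vartheta$, we conclude that
\begin{align}
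\sum_{k:\,|f_{n+k}-M_n|\leq1}w_k\geq0.8\qquad\text{for every }n.\label{eq:bulk}
\end{align}

\emph{Step 3: the signal is close to a slowly varying sequence.} Since $0.8\gamma(1)-0.2>1/3$, \eqref{eq:bulk} gives $\mu_n(M_n-2)\geq1/3$ and $\mu_n(M_n+2)\leq-1/3$. It also gives $\mu_n'\leq-c$ between these two points. Thus, the zero $\zeta_n$ of $\mu_n$ satisfies $|\zeta_n-M_n|\leq2$, and
\begin{align}
|\mu_n(x)|\geq c\min\{1,|x-\zeta_n|\}\qquad\text{for all }x.\label{eq:slope}
\end{align}

We claim that $(f_n-\zeta_n)^2\leq Cr_n$. If $|f_n-M_n|\leq4$, this follows from \eqref{eq:slope} and Lemma \ref{thm:point}. Suppose $f_n>M_n+4$. The variable $S_n(M_n+2)$ lies in $[-1,1]$ and has mean at most $-1/3$, so $\Prob(x_n\leq M_n+2)\geq1/3$. Therefore,
\begin{align*}
r_n\geq(f_n-M_n-2)^2/3\geq(f_n-\zeta_n)^2/27.
\end{align*}
The case $f_n<M_n-4$ is symmetric.

Since $\bw$ is tapered, $|\mu_{n+1}(x)-\mu_n(x)|\leq\sum_k|w_k-w_{k-1}|\leq2w_0$, where the offsets are cyclic. As $w_0\leq C\vartheta^2$ is small, \eqref{eq:slope} at site $n+1$ and $x=\zeta_n$ gives $|\zeta_{n+1}-\zeta_n|\leq Cw_0$. Finally, $Nw_0^2\leq CR$ by Lemma \ref{thm:point}, because $0\in\mathcal{A}_n$. Hence,
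\begin{align*}
\sum_n(f_{n+1}-f_n)^2\leq6\sum_n(f_n-\zeta_n)^2+3\sum_n(\zeta_{n+1}-\zeta_n)^2\leq CR,
\end{align*}
as claimed.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:median}
For the median filter, $cN^{2/3}\leq\Lambda_N(|t|)\leq CN^{2/3}$.
\begin{proof}
The lower bound follows from Lemma \ref{thm:medlow} and $\Lambda_N\geq1$. For the upper bound, let $R=R_\rho(\bw)\geq1$. If $R>c_1N^{1/3}$, then $R_\rho(\bv_0)=N\leq CN^{2/3}R$.

Otherwise, we take $j=\lfloor N^{1/3}\rfloor\leq K$. By Proposition \ref{thm:basic}(i), the error of $\bv_j$ at site $n$ is at most $\max_{|k|\leq j}|f_{n+k}-f_n|$ plus the absolute value of the median of the noise in the window. The median of $2j+1$ independent standard normal variables has second moment at most $C/j$ \cite[Lemma 6.1]{arias}. By the Cauchy--Schwarz inequality and Lemma \ref{thm:rigid},
\begin{align}
R_\rho(\bv_j)\leq Cj^2\sum_n(f_{n+1}-f_n)^2+\frac{CN}j\leq CN^{2/3}R,
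\end{align}
which is the required bound.
\end{proof}
\end{theorem}

\begin{corollary}\label{thm:robust}
If $\psi$ is bounded or $\psi(0+)>0$, then $\Lambda_N(\rho)\geq cN^{2/3}$. This includes the Huber, pseudo-Huber and $\log\cosh$ losses.
\begin{proof}
We multiply the signal and the noise of Lemma \ref{thm:medlow} by $\sigma$. We let $\sigma\to\infty$ in the first case and $\sigma\to0$ in the second. Then, $\psi(\sigma t)$ converges to a positive multiple of $\sgn t$. Each of the finitely many windows in that lemma is proportional to integer weights with an odd total. Its median score is therefore nonzero away from the samples. By Proposition \ref{thm:basic}(ii), $x_n/\sigma$ converges to the weighted median of the unscaled data. By Proposition \ref{thm:basic}(i) and dominated convergence, the risks divided by $\sigma^2$ converge to those of the median filter.
\end{proof}
\end{corollary}

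\section{Discussions and Conclusion}

The price $\Lambda_N$ is a worst case over signals of unrestricted amplitude, and the signal in Lemma \ref{thm:medlow} has edges that are far taller than the noise. Our lower bounds are therefore consistent with the classical efficiency of the rectangle at a fixed smooth signal, and with the rates over bounded classes in \cite{arias}. They are also consistent with \cite{gokcesu}, whose criterion is the fit to the observations.

Some questions remain open. For the mean filter, we have only located $\sup_N\Lambda_N$ in $[2,8/3]$. The exponents $1/14$ and $4$ have not been optimized. We also do not decide the losses with $\kappa_0<\infty$ and $\kappa=\infty$, none of which has monotone curvature.

In conclusion, the loss determines whether the shape of the window matters. For least squares and for every smooth, strongly convex loss, tuning the length of a rectangle achieves the accuracy of all tapered windows up to a constant factor, on every signal. For every loss that is not comparable to a quadratic, tapering can reduce the error by an unbounded factor. For the median filter, the largest possible reduction is of order $N^{2/3}$.

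\end{document}
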